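# Adaptive Conformal Risk Control with a Single Fit

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deployed model should come with a risk guarantee, and ideally it should also be cheap to evaluate. Automatically adaptive conformal risk control (Blot et al., 2024) controls a monotone risk over a $d$-dimensional space of covariate shifts, but it refits a threshold layer on all $n$ calibration points for every test input. We ask what is lost if the layer is fitted only once. Uniform convergence bounds the error by order $\sqrt{d/n}$, and the known $1/n$ bounds for general losses require smoothness and strong convexity. We prove that for i.i.d. data the error is $d/n$ up to logarithms, after a shift of the threshold that may be polynomially small in $n$. The bound holds for every distribution, every feature map and every minimizer, without randomization or regularization. The rate is sharp up to logarithms. Independence is essential: on exchangeable data, the same estimator can have risk tending to one with $d=2$.

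## 1 INTRODUCTION

Conformal risk control (Angelopoulos et al., 2024) calibrates a threshold so that the expectation of a monotone loss, such as the false negative rate of a segmentation, is at most $\alpha$. Building on Gibbs et al. (2023), Blot et al. (2024) let the threshold be a linear function of a learned embedding. Their procedure, AA-CRC, minimizes a sum of antiderivatives of the loss, and they interpret it as fine-tuning the last layer of a network.

However, AA-CRC does not return a layer. Its objective contains a term for the test input, so every prediction requires the calibration set and a new optimization. To obtain a layer, one deletes that term and solves the problem once. We call this the *plug-in fit*. For miscoverage, deleting the term costs at most $d/(n+1)$, because quantile regression interpolates at most $d$ points in general position. That argument fails for the losses AA-CRC was designed for, where every image can have a fractional loss that changes when the image is left out.

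In this paper we determine the cost up to logarithms. We show that (1) for i.i.d. data, the plug-in fit has conditional risk within $\tilde O(d/n)$ of the target, with no curvature, smoothness or design assumption; and (2) for exchangeable data, it has no useful guarantee at all. The first result follows from a leave-one-out stability theorem that also covers other convex losses of a linear predictor.

### 1.1 Problem statement

Let $N=n+1$, and let $(X_1,Y_1),\dots,(X_N,Y_N)$ be i.i.d., the last pair being the test point. Write $L_i(u)=\ell(Y_i,\mathcal C_u(X_i))$ for the loss of a family of sets that grows with $u$.

We assume that $L_i$ is nonincreasing and right-continuous. We also assume that it equals 1 to the left and 0 to the right of some interval of length one, which may depend on the observation. This covers miscoverage with any real score. It also covers segmentation thresholds in $[0,1]$, with the empty mask returned for $u<0$.

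Fix $\alpha\in(0,1)$ and a feature map $\Phi:\mathcal X\to\mathbb R^d$ with $d\le n$. Put $\phi_i=\Phi(X_i)$, $\Lambda=\{\Phi(\cdot)^\top\theta:\theta\in\mathbb R^d\}$ and

$$I_i(u)=\int_0^u(\alpha-L_i(t))\,dt .$$

We choose this sign so that $I_i$ is convex. It is also 1-Lipschitz. Without regularization, AA-CRC minimizes $\sum_{i\le n}I_i(\phi_i^\top\theta)-(1-\alpha)\phi_N^\top\theta$. The plug-in fit is

$$\hat\theta\in\operatorname*{argmin}_{\theta\in\mathbb R^d}\sum_{i=1}^nI_i(\phi_i^\top\theta),\qquad \hat\lambda(x)=\Phi(x)^\top\hat\theta. \tag{1}$$

A minimizer exists because the objective is coercive in the fitted values. Any measurable choice that does not use the test point is allowed.

Our goal is to bound

$$\mathbb E\big[w(X_N)\big(L_N(\hat\lambda(X_N))-\alpha\big)\big]$$

for $w\in\Lambda$ with $0\le w\le 1$. Three cases show what this quantity measures.

1. If $w\equiv1$, it is the error in the marginal risk.
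2. If $\Phi$ lists the leaf indicators of a random forest and $w$ is one of them, it is the error in the risk within that leaf, times the probability of the leaf.
3. If $\Phi$ is a neural embedding, it is the error in the risk under the covariate shift $w/\mathbb Ew(X_N)$, times $\mathbb Ew(X_N)$.

### Related work

For miscoverage, (1) is quantile regression (Koenker and Bassett, 1978). Jung et al. (2022) proposed it for group-conditional coverage. Duchi (2025) and Bairaktari et al. (2025) obtained errors of order $\sqrt{d/n}$, up to logarithms, conditionally on the calibration sample. That criterion is stronger than the expectation studied here and cannot be met at rate $1/n$. Bai et al. (2021) found a coverage bias of order $d/n$ in Gaussian linear models. Counting interpolated points is also how Gibbs et al. (2023) obtain their two-sided bound.

The closest work is Angelopoulos (2026), who derives single-fit multigroup guarantees for general convex objectives from algorithmic stability (Bousquet and Elisseeff, 2002). The error in his Proposition 7 and Corollary 5 scales as $M/((\mu+\kappa)n)$, plus a bias proportional to $\kappa$. Here $M$ is the smoothness of the loss, $\mu$ is the strong convexity of the empirical objective, and $\kappa$ is a ridge penalty. When $\mu=0$, balancing these terms gives order $n^{-1/2}$. The antiderivative of a false negative rate is piecewise linear, so it is neither smooth nor strongly convex. To our knowledge, no distribution-free bound faster than $n^{-1/2}$ was known for (1) with general monotone losses.

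Aldirawi and Guo (2026) obtain exact control on overlapping groups by a different route, which fits a threshold shape on one fold and corrects it on another.

Our proof borrows several tools. Gibbs distributions are used as stable substitutes for minimizers in differential privacy (McSherry and Talwar, 2007; Bassily et al., 2014). Lemma 1 is a variant of standard estimates for log-concave distributions (Kalai and Vempala, 2006; Lovász and Vempala, 2007). Lemma 4 uses offset symmetrization (Liang et al., 2015; Zhivotovskiy and Hanneke, 2018). Our contribution is to transfer stability from the Gibbs distributions back to the exact minimizer, using a pair of adjacent temperatures chosen separately for each test point.

## 2 THEORY

### 2.1 Background

We work in slightly greater generality than (1). Let $\Theta\subseteq\mathbb R^d$ be closed and convex with nonempty interior, and let $\mathcal R:\mathbb R^d\to\mathbb R$ be convex. Define

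$$J(\theta)=\sum_{i=1}^nI_i(\phi_i^\top\theta)+\mathcal R(\theta),\qquad J^+(\theta)=J(\theta)+I_N(\phi_N^\top\theta).$$

Assume that both attain their minimum on $\Theta$, at $\hat\theta$ and $\theta^+$ respectively, where $\hat\theta$ does not use the test point. The augmented fit $\theta^+$ uses the test label and appears only in the analysis.

Write $\bar L_i(u)=[L_i(u),L_i(u-)]$. By the sum rule, the subgradients of $J^+$ at $\theta$ are the vectors

$$g=\sum_i(\alpha-a_i)\phi_i+r,\qquad a_i\in\bar L_i(\phi_i^\top\theta),\quad r\in\partial\mathcal R(\theta).$$

If $g'$ is a subgradient at $\theta'$ with coefficients $a_i'$, then monotonicity gives

$$\langle g-g',\theta-\theta'\rangle\ \ge\ \sum_i|a_i-a_i'|\,|\phi_i^\top(\theta-\theta')|. \tag{2}$$

The same statements hold for $J$, with sums over $i\le n$.

At $\theta^+$ there is a subgradient $g^+$ with $\langle g^+,\theta-\theta^+\rangle\ge0$ for all $\theta\in\Theta$. Call its coefficients $\eta_1,\dots,\eta_N$. These are the in-sample losses, with jumps filled in. We select $\theta^+$ and the $\eta_i$ after a uniformly random shuffle of the sample, so that all $N$ indices play exchangeable roles.

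When $\Theta=\mathbb R^d$ and $\mathcal R=0$, we have $g^+=0$. Hence

$$\mathbb E[w(X_N)(\eta_N-\alpha)]=0\qquad\text{for all bounded }w\in\Lambda. \tag{3}$$

It remains to compare the in-sample and out-of-sample losses of the test point. Abbreviate $L=L_N$, $\phi=\phi_N$ and $\eta=\eta_N$, and put

$$\hat u=\phi^\top\hat\theta,\qquad u^+=\phi^\top\theta^+,\qquad D=\operatorname{dist}\big(\eta,\bar L(\hat u)\big).$$

The point $\theta^+$ minimizes $J(\theta)+(\alpha-\eta)\phi^\top\theta$ on $\Theta$, because $g^+$ is also a subgradient of this function. Comparing it with $\hat\theta$ gives $(\eta-\alpha)(u^+-\hat u)\ge0$. If $\eta>\alpha$, then $L(\hat u-)\ge\eta$, so $D\le1-\eta$. If $\eta<\alpha$, then $L(\hat u)\le\eta$, so $D\le\eta$. With $\bar\alpha=\min(\alpha,1-\alpha)$, we obtain in all cases

$$D\le\min(\eta,1-\eta)/\bar\alpha. \tag{4}$$

For miscoverage with conditionally continuous scores, at most $d$ of the $\eta_i$ lie strictly between 0 and 1. Then (4) and $D\le 1$ give $\mathbb ED\le d/N$. For a false negative rate, all of them may lie strictly between 0 and 1, and a different argument is needed.

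### 2.2 Main results

For a resolution $\gamma\in(0,1]$, define

$$K=\Big\lceil\log_2\frac{72d}{\gamma}\Big\rceil,\qquad \varepsilon_n(\gamma)=\frac dn\Big\{72K\Big(20+\log\frac nd\Big)+\frac{48}{\bar\alpha}\Big\}.$$

For example, $\varepsilon_n(n^{-10})=O(d\log^2n/n)$ at fixed $\alpha$. The estimator itself does not depend on $\gamma$.

**Theorem 1.** *For every distribution and every $\gamma\in(0,1]$,*

$$\mathbb E\big[D\,\mathbb 1\{|u^+-\hat u|\ge\gamma\}\big]\le\varepsilon_n(\gamma).$$

The proof is in Section 2.3. We first derive the risk guarantee.

**Theorem 2.** *Let $\hat\lambda$ be the plug-in fit (1). For every distribution, every $\gamma\in(0,1]$ and every $w\in\Lambda$ with $0\le w\le1$,*

$$\mathbb E\big[w(X_N)\big(L_N(\hat\lambda(X_N)+\gamma)-\alpha\big)\big]\le\varepsilon_n(\gamma),$$

$$\mathbb E\big[w(X_N)\big(L_N(\hat\lambda(X_N)-\gamma)-\alpha\big)\big]\ge-\varepsilon_n(\gamma).$$

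*If the conditional risk $u\mapsto\mathbb E[L_N(u)\mid X_N]$ is almost surely $M$-Lipschitz, then for every $w\in\Lambda$ with $|w|\le1$,*

$$\big|\mathbb E\big[w(X_N)\big(L_N(\hat\lambda(X_N))-\alpha\big)\big]\big|\le\varepsilon_n(\gamma)+2M\gamma .$$

*Proof.* Let $D_\gamma=D\,\mathbb 1\{|u^+-\hat u|\ge\gamma\}$. We claim that

$$L(\hat u+\gamma)-D_\gamma\le\eta\le L(\hat u-\gamma)+D_\gamma. \tag{5}$$

If $|u^+-\hat u|<\gamma$, this follows from $\eta\in\bar L(u^+)$. Otherwise it follows from the definition of $D$, because $\bar L(\hat u)\subseteq[L(\hat u+\gamma),L(\hat u-\gamma)]$.

Multiplying (5) by $w(X_N)$ and applying (3) and Theorem 1 gives the first two bounds. Also, (5) implies

$$|L(\hat u)-\eta|\le D_\gamma+L(\hat u-\gamma)-L(\hat u+\gamma).$$

Given $X_N$, the threshold $\hat u$ is independent of $L$, so the last difference has mean at most $2M\gamma$. ∎

Taking $\gamma=1/(nM)$ shows that the Lipschitz constant enters only through its logarithm. Without continuity, a two-sided bound needs some shift: if every loss is $\mathbb 1\{u<1/2\}$, then $\hat\lambda=1/2$ in the intercept-only model and the risk is zero.

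Lowering the level gives exact control on shifts that are not too concentrated.

**Corollary 1.** *Let $\delta\in(0,1]$ and $\varepsilon=\varepsilon_n(\gamma)$, and suppose $4\varepsilon\le\alpha\delta$. Fit (1) at level $\alpha-2\varepsilon/\delta$. Then for every distribution and every $w\in\Lambda$ with $0\le w\le1$ and $\mathbb Ew(X_N)\ge\delta$,*

$$\mathbb E\Big[\frac{w(X_N)}{\mathbb Ew(X_N)}\,L_N(\hat\lambda(X_N)+\gamma)\Big]\le\alpha .$$

*Proof.* The new level lies in $[\alpha/2,\alpha]$, so the error in Theorem 2 at that level is at most $2\varepsilon$. Divide by $\mathbb Ew(X_N)$. ∎

### 2.3 Proof of Theorem 1

We connect $\hat\theta$ to $\theta^+$ through Gibbs distributions. Along the direction $\phi$, such a distribution is either narrow or wide relative to its temperature. If it is narrow, adding the test point hardly changes it. If it is wide, a bound on the left side of (2) becomes a bound on differences of losses. We will use two adjacent temperatures, one of each kind.

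**Lemma 1.** *Let $F:\mathbb R^d\to\mathbb R$ be convex, let $\mathcal B$ be a convex body, and let $\vartheta$ have density proportional to $e^{-F/\rho}$ on $\mathcal B$.*

*(a) For every $\theta_0\in\mathcal B$, we have $\mathbb E\langle\nabla F(\vartheta),\vartheta-\theta_0\rangle\le d\rho$.*

*(b) For $\phi\ne0$, the density $p$ of $\phi^\top\vartheta$ is log-concave. If $\theta_0$ minimizes $F$ on $\mathcal B$, then $p(x)\,|x-\phi^\top\theta_0|\le e(d+1)$ for all $x$.*

*Proof.* For $t\in(0,1)$, the map $T_t\theta=\theta+t(\theta_0-\theta)$ sends $\mathcal B$ into itself. Therefore

$$(1-t)^d\int_{\mathcal B}e^{-F(T_t\theta)/\rho}\,d\theta\le\int_{\mathcal B}e^{-F(\theta)/\rho}\,d\theta .$$

Since $F$ is Lipschitz on $\mathcal B$ and differentiable almost everywhere, we may differentiate at $t=0^+$. This gives (a).

For (b), define $p(x)$ by integrating over the slice $\{\phi^\top\theta=x\}$. Marginals of log-concave densities are log-concave (Prékopa, 1973).

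Take $t=1/(d+1)$. The map $T_t$ sends the slice at $x$ into the slice at $x'=x+t(\phi^\top\theta_0-x)$. It does not increase $F$, and it multiplies slice volume by $(1-t)^{d-1}\ge1/e$. Thus $p(x')\ge p(x)/e$, and by log-concavity $p\ge p(x)/e$ between $x$ and $x'$. Integrating gives $|x-x'|\,p(x)/e\le1$. ∎

**Lemma 2.** *Let $p$ be a log-concave density on $\mathbb R$, continuous on its support. Let $p'\propto pe^{h}$ be a density, where $h$ is $(1/\rho)$-Lipschitz. If $p(x)\ge3/\rho$, then $p'(x)\ge2/\rho$ and $\int\min(p,p')\ge1/2$.*

*Proof.* Let $U\sim p$. A log-concave density has a nondecreasing hazard rate, so

$$\mathbb P(U>x+t)\le\mathbb P(U>x)\,e^{-p(x)t}\qquad(t\ge0).$$

The same holds on the left of $x$. Hence $|U-x|/\rho$ is stochastically dominated by an exponential variable of rate 3, and

$$\mathbb Ee^{|U-x|/\rho}\le\tfrac32,\qquad\mathbb Ee^{-|U-x|/\rho}\ge\tfrac34 .$$

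Normalize $h(x)=0$. The first inequality gives $p'(y)\ge\frac23e^{-|y-x|/\rho}p(y)$ for all $y$. Setting $y=x$ proves the first claim. The same lower bound holds for $\min(p,p')$, and integrating it proves the second. ∎

**Lemma 3.** *Fix a loss curve $L$. Let $U$ have median $m$ and a density bounded by $3/\rho$. For every $t\in\mathbb R$ and every nonempty $H\subseteq\bar L(t)$,*

$$\operatorname{dist}(L(m),H)\le4\,\mathbb E\big[\operatorname{dist}(L(U),H)\,\mathbb 1\{|U-t|\ge\rho/12\}\big].$$

*Proof.* Suppose $t\le m$. The event $U\ge m+\rho/12$ has probability at least $1/4$. On it, $|U-t|\ge\rho/12$ and $L(U)\le L(m)\le\inf H$. If $t>m$, use the event $U\le m-\rho/12$, on which $L(U)\ge L(m)\ge\sup H$. ∎

The last lemma is the only place in this subsection where exchangeability would not suffice. Let $\nu_i$ be the probability measure with $\nu_i(u,\infty)=L_i(u)$. For $\tau>0$, define

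$$q_i(\theta,\theta')=\nu_i\{s:\ s\text{ lies strictly between }\phi_i^\top\theta\text{ and }\phi_i^\top\theta'\}\cdot\mathbb 1\{|\phi_i^\top(\theta-\theta')|\ge\tau\}.$$

**Lemma 4.** *Let $(\theta,\theta')$ be a function of the first $n$ observations and of independent randomness. Then, with $\Gamma=\frac92d\log(8en/d)$,*

$$n\,\mathbb Eq_N(\theta,\theta')\le2\,\mathbb E\sum_{i=1}^nq_i(\theta,\theta')+\Gamma .$$

*Proof.* Given the data and $(\theta,\theta')$, draw $S_i\sim\nu_i$ independently. Let $b_i\in\{0,1\}$ indicate that $S_i$ lies strictly between $\phi_i^\top\theta$ and $\phi_i^\top\theta'$ and that these two numbers differ by at least $\tau$. Define $b_i'$ in the same way from an independent copy $(\phi_i',S_i')_{i\le n}$, keeping the same $(\theta,\theta')$. We must show that $\mathbb E\sum_i(b_i'-2b_i)\le\Gamma$.

Bound the sum by its maximum over $(\theta,\theta')\in\mathbb R^{2d}$. Swapping each observation with its copy according to independent uniform signs $\sigma_i$ shows that the expected maximum equals

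$$\mathbb E\max_{\theta,\theta'}\sum_{i=1}^n\Big\{\tfrac32\sigma_i(b_i'-b_i)-\tfrac12(b_i+b_i')\Big\}.$$

Given both samples, the vector $(b,b')$ is determined by the signs of $8n$ affine functions on $\mathbb R^{2d}$. An arrangement of $8n$ hyperplanes in $\mathbb R^{2d}$ has at most

$$\sum_{j\le2d}2^j\binom{8n}{j}\le(8en/d)^{2d}$$

faces of all dimensions (Buck, 1943).

For a fixed vector $(b,b')$, the sum inside the maximum has moment generating function at most 1 at $4/9$. This follows from $\cosh x\le e^{x^2/2}$ and $(b_i'-b_i)^2\le b_i+b_i'$. The expected maximum is therefore at most $\frac94\log\{(8en/d)^{2d}\}=\Gamma$. ∎

*Proof of Theorem 1.* Let $\mathcal B$ be the intersection of $\Theta$ with a large deterministic closed ball. Its radius will tend to infinity at the end. For $k=0,\dots,K$, put

$$\rho_k=2^k\frac{\gamma}{6d},\qquad\tau_k=\frac{\rho_k}{12}.$$

Note that $\rho_K\ge12$. Given the data, draw independent points $\vartheta_k$ and $\vartheta_k^+$ in $\mathcal B$ with densities proportional to $e^{-J/\rho_k}$ and $e^{-J^+/\rho_k}$. Write $\mathbb E_*$ for the expectation over these draws only.

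Let $U_k=\phi^\top\vartheta_k$ and $U_k^+=\phi^\top\vartheta_k^+$. Define

$$\begin{aligned}
A_k&=\mathbb E_*\big[\operatorname{dist}(L(U_k),\bar L(\hat u))\,\mathbb 1\{|U_k-\hat u|\ge\tau_k\}\big],\\
A_k^+&=\mathbb E_*\big[|L(U_k^+)-\eta|\,\mathbb 1\{|U_k^+-u^+|\ge\tau_k\}\big],
\end{aligned}$$

and, for $k<K$,

$$\begin{aligned}
B_k&=\mathbb E_*\big[|L(U_k)-L(U_{k+1})|\,\mathbb 1\{|U_k-U_{k+1}|\ge\tau_k\}\big],\\
B_k^+&=\mathbb E_*\big[|L(U_k^+)-L(U_{k+1}^+)|\,\mathbb 1\{|U_k^+-U_{k+1}^+|\ge\tau_k\}\big].
\end{aligned}$$

Set $A_k=0$ if $\hat\theta\notin\mathcal B$, and $A_k^+=0$ if $\theta^+\notin\mathcal B$.

**Step 1: these quantities are small on average.** If $\theta^+\in\mathcal B$, Lemma 1(a) and the optimality condition for $g^+$ give

$$\mathbb E_*\langle\nabla J^+(\vartheta_k^+)-g^+,\ \vartheta_k^+-\theta^+\rangle\le d\rho_k. \tag{6}$$

Apply Lemma 1(a) to each of $\vartheta_k^+$ and $\vartheta_{k+1}^+$, with the other in the role of $\theta_0$. Adding the two inequalities gives

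$$\mathbb E_*\langle\nabla J^+(\vartheta_k^+)-\nabla J^+(\vartheta_{k+1}^+),\ \vartheta_k^+-\vartheta_{k+1}^+\rangle\le3d\rho_k. \tag{7}$$

By (2), each left side dominates a sum of $N$ exchangeable nonnegative terms. The $N$th terms are at least $\tau_kA_k^+$ and $\tau_kB_k^+$, respectively. Therefore

$$\mathbb EA_k^+\le12d/N,\qquad\mathbb EB_k^+\le36d/N. \tag{8}$$

The analogues of (6) and (7) hold for $J$ and $\hat\theta$. In (2), $|a_i-a_i'|$ is at least the $\nu_i$-mass strictly between the two thresholds. Taking $\tau=\tau_k$, we obtain

$$\mathbb E_*\sum_{i\le n}q_i(\vartheta_k,\hat\theta)\le12d\quad\text{if }\hat\theta\in\mathcal B,\qquad\quad\mathbb E_*\sum_{i\le n}q_i(\vartheta_k,\vartheta_{k+1})\le36d .$$

If $\phi\ne0$, then $U_k$ and $U_{k+1}$ have densities, so they almost surely avoid the atoms of $\nu_N$. Hence $B_k=\mathbb E_*q_N(\vartheta_k,\vartheta_{k+1})$, and $A_k=\mathbb E_*q_N(\vartheta_k,\hat\theta)$ when $\hat\theta\in\mathcal B$. If $\phi=0$, all these quantities vanish.

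Now apply Lemma 4, replacing the pair $(\vartheta_k,\hat\theta)$ by $(0,0)$ when $\hat\theta\notin\mathcal B$. This gives

$$\mathbb EA_k\le(24d+\Gamma)/n,\qquad\mathbb EB_k\le(72d+\Gamma)/n. \tag{9}$$

**Step 2: they dominate $D$.** Fix a realization with $\hat\theta,\theta^+\in\mathcal B$ and $|u^+-\hat u|\ge\gamma$. In particular, $\phi\neq0$. Let $p_k$ and $p_k^+$ be the densities of $U_k$ and $U_k^+$. The function $J^+-J$ depends on $\theta$ only through $\phi^\top\theta$, so

$$p_k^+\propto p_k\,e^{-I_N/\rho_k}.$$

Since $I_N$ is 1-Lipschitz, Lemma 2 applies to this pair in either order. Call $k$ *wide* if both densities are below $3/\rho_k$ everywhere, and *narrow* otherwise.

The index 0 is wide. If it were narrow, Lemma 2 would give a point at which one density is at least $3/\rho_0$ and the other is at least $2/\rho_0$. Applying Lemma 1(b) to both would yield the contradiction

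$$|u^+-\hat u|\le e(d+1)\rho_0\big(\tfrac13+\tfrac12\big)<6d\rho_0=\gamma .$$

Consequently, either $K$ is wide, or some $k<K$ is wide while $k+1$ is narrow.

*Suppose $k$ is wide and $k+1$ is narrow.* Let $m$ be a median of $U_k^+$. Lemma 3 with $t=u^+$ and $H=\{\eta\}$ gives $|L(m)-\eta|\le4A_k^+$. Applying it conditionally on $U_{k+1}^+=t$, with $H=\{L(t)\}$, gives $\mathbb E_*|L(m)-L(U_{k+1}^+)|\le4B_k^+$. Hence

$$\int|L(u)-\eta|\,p_{k+1}^+(u)\,du\le4(A_k^++B_k^+).$$

The same argument for $U_k$, starting from $t=\hat u$ and $H=\bar L(\hat u)$, gives

$$\int\operatorname{dist}(L(u),\bar L(\hat u))\,p_{k+1}(u)\,du\le4(A_k+B_k).$$

For every $u$, we have $D\le|L(u)-\eta|+\operatorname{dist}(L(u),\bar L(\hat u))$. Integrate this against $\min(p_{k+1},p_{k+1}^+)$, whose mass is at least $1/2$ by Lemma 2. The result is

$$D\le8(A_k+B_k+A_k^++B_k^+).$$

*Suppose $K$ is wide.* Since $\rho_K\ge12$, the variable $U_K^+$ falls in the unit interval over which $L$ decreases with probability at most $1/4$. It falls within $\tau_K$ of $u^+$ with probability at most $1/2$. On the remaining event, $L(U_K^+)\in\{0,1\}$ and $|U_K^+-u^+|\ge\tau_K$. Thus $A_K^+\ge\frac14\min(\eta,1-\eta)$, and (4) gives $D\le4A_K^+/\bar\alpha$.

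**Step 3: summation.** The index $k$ in Step 2 depends on the test point, so we sum over all indices:

$$D\,\mathbb 1\{|u^+-\hat u|\ge\gamma\}\le8\sum_{k<K}(A_k+B_k+A_k^++B_k^+)+\frac{4A_K^+}{\bar\alpha}+\mathbb 1\{\hat\theta\notin\mathcal B\text{ or }\theta^+\notin\mathcal B\}.$$

Take expectations and use (8) and (9), which do not depend on $\mathcal B$. Letting the radius tend to infinity leaves

$$\frac{8K(144d+2\Gamma)}{n}+\frac{48d}{\bar\alpha n}\le\varepsilon_n(\gamma),$$

where we used $\log(8e)<4$. ∎

## 3 RESULTS

We now apply Theorem 1 to regression, and use two segmentation examples to show the limits of Theorem 2.

### 3.1 Regression task

Theorem 1 controls the derivative of any convex Lipschitz loss of a linear predictor, such as the Huber or logistic loss. The next bound needs no strong convexity, and it depends on the smoothness constant only logarithmically.

**Corollary 2.** *Let $f(y,\cdot)$ be convex, with a derivative $f'$ that is bounded by 1 in absolute value and is $M$-Lipschitz. Let $\Theta$ be a convex body on which $|\Phi(x)^\top\theta|\le B$ for all $x$. Let $\hat\theta$ and $\theta^+$ minimize $\sum_if(Y_i,\phi_i^\top\theta)+\mathcal R(\theta)$ over $\Theta$, using $n$ and $N$ observations respectively, selected as in Section 2.1. Then, for a universal constant $C$,*

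$$\mathbb E\big|f'(Y_N,\phi_N^\top\hat\theta)-f'(Y_N,\phi_N^\top\theta^+)\big|\le C\,\frac dn\,\log\frac{en}d\,\log\big(2n(1+BM)\big).$$

*Proof.* Take $\alpha=1/2$, features $\phi_i/(3B)$ and regularizer $\mathcal R/(6B)$. Set $L_i(u)=\frac12(1-f'(Y_i,3Bu))$ on $[-\frac12,\frac12)$, with value 1 to the left and 0 to the right. On $\Theta$, the objectives of Section 2.1 equal the given ones divided by $6B$, up to additive constants.

The absolute difference of derivatives equals $2D$. It is at most $3BM\gamma$ when the rescaled thresholds are within $\gamma$ of each other. By Theorem 1, its mean is at most $2\varepsilon_n(\gamma)+3BM\gamma$. Choose $\gamma=d/(n(1+BM))$. ∎

### 3.2 Semantic segmentation

For the false negative rate, $\nu_i$ is the distribution of the thresholds at which the true pixels of image $i$ enter the mask. We therefore specify images by their loss curves. The first example shows that the order $d/n$ cannot be improved.

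**Proposition 1.** *For every $\alpha$ and $d$, there are a feature map with $1\in\Lambda$ and a distribution with 3-Lipschitz losses such that every plug-in fit satisfies*

$$\mathbb EL_N(\hat\lambda(X_N))\ge\alpha+\frac{3\bar\alpha}{64}\cdot\frac d{n+d}-e^{-n/d}.$$

*Proof.* Let $\Phi$ indicate $d$ disjoint, equally likely groups. Put $b=\bar\alpha/2$ and $v=3u-1$. Independently of the group, let the loss on $u\in[\frac13,\frac23]$ be either $\alpha+2b(1-v)$ or $\alpha-bv$, with equal probability. Interpolate linearly to $L(0)=1$ and $L(1)=0$.

Suppose the test group contains $m\ge1$ calibration images, of which a fraction $f$ are of the first type. The fitted threshold corresponds to $v=2f/(1+f)$, and its risk is $\alpha+\frac b2(2-3v)$.

The map $f\mapsto2f/(1+f)$ has second derivative at most $-\frac12$ on $[0,1]$. Since $f$ has mean $\frac12$ and variance $\frac1{4m}$, we get $\mathbb E[v\mid m]\le\frac23-\frac1{16m}$. For every $m\ge0$, the conditional excess risk is therefore at least

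$$\frac{3b}{32(m+1)}-\mathbb 1\{m=0\}.$$

Jensen's inequality, $\mathbb Em=n/d$ and $\mathbb P(m=0)\le e^{-n/d}$ complete the proof. ∎

The second example shows that independence cannot be weakened to exchangeability, the usual assumption in conformal prediction.

**Proposition 2.** *Let $\Phi(x)=(1,x)$, $n\ge3$ and $n>3\alpha/(2(1-\alpha))$. There is an exchangeable sequence of $n+1$ observations such that every plug-in fit satisfies*

$$\mathbb EL_N(\hat\lambda(X_N)+\gamma)\ge1-\frac3{n+1}\qquad\text{for all }0\le\gamma<\frac1{4n^2}.$$

*Proof.* Put $c=\alpha/n$ and $\beta=1-\alpha-c$, so that $\beta>c/2$. For $j=1,\dots,n$, let image $j$ have covariate $x_j=j/n$, and put $s_j=\frac12-\frac14x_j^2$. Its loss is 1 below $s_j$, is $\alpha+c$ on $[s_j,1)$, and is 0 from 1 onward. Add an image 0 with covariate $x_0=\frac1n\sum_{j\ge1}x_j$ and loss $\mathbb 1\{u<0\}$. Present these $n+1$ images in uniformly random order.

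Suppose the test image is $i\in\{2,\dots,n-1\}$. For an affine threshold function with values $u_j$ at $x_j$, we have $\alpha u_0=c\sum_{j\ge1}u_j$. Up to a constant, the objective (1) is therefore

$$cu_i+(-u_0)_++\sum_{j\ne0,i}\big\{\beta(s_j-u_j)_++(\alpha+c)(u_j-1)_+\big\}.$$

Since $u_i=\frac12(u_{i-1}+u_{i+1})$, this is at least

$$\sum_{j=i\pm1}\Big\{\frac c2u_j+\beta(s_j-u_j)_+\Big\},$$

which is uniquely minimized at $u_{i\pm1}=s_{i\pm1}$.

The line through these two points takes values in $[0,1]$ on $[0,1]$. By concavity, it also satisfies $u_j\ge s_j$ for $j\ne0,i$. It therefore attains the lower bound and is the unique plug-in fit.

Its value at $x_i$ is $s_i-1/(4n^2)$, so the test loss is 1 even after adding $\gamma$. This case has probability $(n-2)/(n+1)$. ∎

If the same images are drawn with replacement, Theorem 2 with $\gamma=1/(8n^2)$ bounds the risk by $\alpha+O(\log^2n/n)$.

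## 4 CONCLUSION AND FUTURE WORK

We have identified what the test-point term in AA-CRC contributes. Under exchangeability alone, removing it can destroy risk control. For i.i.d. data, an ordinary fit of the threshold layer is accurate to $\tilde O(d/n)$ on every bounded linear shift, and lowering the level restores exact control on shifts of mass at least $\delta$.

Our guarantees average over the calibration sample, as those of AA-CRC do. Our constants are large, so the results establish a rate and do not yet give a practical correction for small samples. We do not know whether the logarithmic factors are necessary. In particular, it is open whether the upper bound of Theorem 2 holds at $\gamma=0$ with error $\tilde O(d/n)$ for every distribution. Another open problem is to replace $d$ by an effective dimension when a large embedding is regularized.

## References

Aldirawi, T. and Guo, W. (2026). Group-conditional conformal risk control: Exact guarantees, limits, and overlapping extensions. arXiv:2611.10472.

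Angelopoulos, A. N. (2026). Conformal risk control for non-monotonic losses. arXiv:2602.20151.

Angelopoulos, A. N., Bates, S., Fisch, A., Lei, L., and Schuster, T. (2024). Conformal risk control. *ICLR*.

Bai, Y., Mei, S., Wang, H., and Xiong, C. (2021). Understanding the under-coverage bias in uncertainty estimation. *NeurIPS*.

Bairaktari, K., Wu, J., and Wu, Z. S. (2025). Kandinsky conformal prediction: Beyond class- and covariate-conditional coverage. *ICML*.

Bassily, R., Smith, A., and Thakurta, A. (2014). Private empirical risk minimization: Efficient algorithms and tight error bounds. *FOCS*.

Blot, V., Angelopoulos, A. N., Jordan, M. I., and Brunel, N. J-B. (2024). Automatically adaptive conformal risk control. arXiv:2406.17819.

Bousquet, O. and Elisseeff, A. (2002). Stability and generalization. *Journal of Machine Learning Research*, 2.

Buck, R. C. (1943). Partition of space. *American Mathematical Monthly*, 50.

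Duchi, J. C. (2025). A few observations on sample-conditional coverage in conformal prediction. arXiv:2503.00220.

Gibbs, I., Cherian, J. J., and Candès, E. J. (2023). Conformal prediction with conditional guarantees. arXiv:2305.12616.

Jung, C., Noarov, G., Ramalingam, R., and Roth, A. (2022). Batch multivalid conformal prediction. arXiv:2209.15145.

Kalai, A. T. and Vempala, S. (2006). Simulated annealing for convex optimization. *Mathematics of Operations Research*, 31.

Koenker, R. and Bassett, G. (1978). Regression quantiles. *Econometrica*, 46.

Liang, T., Rakhlin, A., and Sridharan, K. (2015). Learning with square loss: Localization through offset Rademacher complexity. *COLT*.

Lovász, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 30.

McSherry, F. and Talwar, K. (2007). Mechanism design via differential privacy. *FOCS*.

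Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*, 34.

Zhivotovskiy, N. and Hanneke, S. (2018). Localization of VC classes: Beyond local Rademacher complexities. *Theoretical Computer Science*, 742.
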